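# A short proof of the Hölder estimate for trajectories of differential inclusions with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(t,x)$ be a bounded closed-valued map, measurable in $t$ and Lipschitz in $x$. Let $\Omega$ be a compact set defined by finitely many $\mathcal C^{1,1}$ inequalities with independent active gradients, and assume an inward pointing condition. Facchi and Hoehener proved that every trajectory of $\dot x\in F(t,x)$ in $\Omega$ can be followed, with a Hölder estimate, by a trajectory in the interior of $\Omega$ starting at any sufficiently close interior point. We give a short proof, with no changes of coordinates and no subdivision of the time interval. It yields a linear estimate, whose constant depends on the reference trajectory only through its initial point.

**Mathematics Subject Classification.** 34A60, 34H05, 93C15.

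**Keywords.** Differential inclusion, State constraints, Neighboring feasible trajectories, Inward pointing condition.

## 1. Introduction

This note is concerned with the differential inclusion
$$\dot x\in F(t,x) \tag{DI}$$
under the state constraint
$$x(t)\in\Omega\doteq\{x\in\mathbb R^n\mid \phi_1(x)\ge 0,\dots,\phi_N(x)\ge 0\},\qquad t\in[0,T]. \tag{1.1}$$
An *$F$-trajectory* is an absolutely continuous map $x:[0,T]\to\mathbb R^n$ that solves (DI) almost everywhere. It is *feasible* when (1.1) holds. The problem is the following.

**Q:** Given a feasible $F$-trajectory $x^*$ and a point $x_0\in\operatorname{Int}\Omega$ near $x^*(0)$, can one find an $F$-trajectory that starts at $x_0$, stays in $\operatorname{Int}\Omega$ and remains close to $x^*$? If so, how close?

Results of this kind usually rest on the inward pointing condition of Soner [14]. Linear estimates were proved by Frankowska and Rampazzo [11] for smooth boundaries, and by Bressan and Facchi [8] for sets with corners and autonomous dynamics. Corners combined with measurable time dependence are more delicate [3, 4]. If $x^*$ may leave $\Omega$, then Bettiol, Frankowska and Vinter [7] showed that even Hölder estimates can fail. Frankowska and Mazzola [10] recover linear estimates under a stronger inward pointing condition.

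For feasible $x^*$, Facchi and Hoehener [9, Thm. 3.1] answered **Q** under the hypotheses (SC) and (A1)–(A5) below. They obtained the bound $K|x_0-x^*(0)|^\beta$ for every $\beta\in\,]0,1[$, and used it to prove uniqueness for a Hamilton–Jacobi–Bellman equation, an application that we do not revisit. Their proof first treats an orthant on a short time interval. It then straightens $\partial\Omega$ in finitely many charts, subdivides $[0,T]$ by means of a Lebesgue number, and iterates the local estimate with exponent $\beta^{1/\nu}$, where $\nu$ is the number of subintervals.

Here we prove their theorem, under the same hypotheses, by a single construction on $[0,T]$. We let a trajectory $y$ of the convexified inclusion follow the velocity
$$(1-\lambda(t))\,\dot x^*(t)+\lambda(t)\,w(t),\qquad \lambda(t)=\sigma e^{kt},$$
where $w(t)\in F(t,x^*(t))$ points inward. For $k$ large and suitable small $\sigma$, one differentiation shows that all the functions
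$$t\mapsto \phi_i(y(t))-(1-\lambda(t))\,\phi_i(x^*(t)) \tag{1.2}$$
are nondecreasing. They are positive at $t=0$, so $y$ stays in $\operatorname{Int}\Omega$. The fast growth of $\lambda$ serves two purposes. It keeps $|y-x^*|$ small compared with $\lambda$, and it produces a term $\dot\lambda\,\phi_i(x^*)$ that takes care of the constraints which are far from active.

Several ingredients come from earlier work. Convex combination with an inward motion, with a constant weight, and the final relaxation step both occur in [9, Lemma 3.3]; see also [4, 8, 11]. Inward perturbations along a whole trajectory are used, for linearized systems, in the study of normality [6, 12]. The inequality in Lemma 3.2 has the form of a control barrier function condition [1]. The projection in Lemma 2.3 is a standard device, see for instance [13]. Our contribution is the use of the exponential weight together with the monotone quantities (1.2). Linear estimates are also the subject of a paper by Bettiol and Facchi [5]. We have not been able to compare its statements with ours, and we claim no priority for the linear rate.

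Section 2 fixes the notation and recalls three classical facts about inclusions without state constraints. The theorem is stated and proved in Sect. 3.

## 2. Preliminaries

### 2.1. Notations and definitions

We write $\operatorname{Int}S$ and $\operatorname{co}S$ for the interior and the convex hull of $S\subset\mathbb R^n$. The open ball of center $x$ and radius $r$ is $B(x,r)$, the closed unit ball is $\overline B$, and the unit sphere is $S^{n-1}$.

For $z\in\Omega$, the Bouligand tangent cone $T_\Omega(z)$ consists of the limits of quotients $(z_j-z)/h_j$ with $z_j\in\Omega$ and $h_j\to0+$. It contains the Clarke tangent cone $C_\Omega(z)$, see [2]. The normal cone is
$$N_\Omega(z)\doteq\{p\in\mathbb R^n\mid\langle p,v\rangle\le0\text{ for all }v\in C_\Omega(z)\}.$$
An index $i$ is *active* at $z$ if $\phi_i(z)=0$.

### 2.2. Some elements of the theory of differential inclusions

Throughout the paper, $F:[0,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ satisfies the following conditions, for some constants $L,M>0$.

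- **(A1)** The values of $F$ are nonempty and closed.
- **(A2)** For each $x$, the map $F(\cdot,x)$ is Lebesgue measurable.
- **(A3)** For almost every $t$, $F(t,x)\subset F(t,x')+L|x-x'|\overline B$ for all $x,x'$.
- **(A4)** $F(t,x)\subset M\overline B$ for all $(t,x)$.

At the exceptional times in (A3) we replace $F(t,\cdot)$ by $F(t_0,\cdot)$, where $t_0$ is a fixed nonexceptional time. This affects neither the trajectories nor any hypothesis of the paper, so we assume that (A3) holds for every $t$. The map $\operatorname{co}F$ has compact convex values and satisfies (A1)–(A4) with the same constants.

The first fact is a case of the measurable selection theorem, see [2, Sect. 8.2].

**Proposition 2.1.** *Let $x^*:[0,T]\to\mathbb R^n$ and $g:[0,T]\times\mathbb R^n\to\mathbb R$ be continuous. Suppose that for each $t$ there is $w\in F(t,x^*(t))$ with $g(t,w)\ge0$. Then $w$ can be chosen as a measurable function of $t$.*

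The second is the relaxation theorem, see [2, Sect. 10.4] or [15, Sect. 2.7].

**Theorem 2.2 (Filippov–Ważewski).** *For every $\operatorname{co}F$-trajectory $y$ and every $\delta>0$ there is an $F$-trajectory $x$ with $x(0)=y(0)$ and $\|x-y\|_{\mathbf L^\infty([0,T])}\le\delta$.*

The third allows us to follow a prescribed velocity.

**Lemma 2.3.** *Let $x^*:[0,T]\to\mathbb R^n$ be continuous, and let $u$ be measurable with $u(t)\in\operatorname{co}F(t,x^*(t))$ a.e. For each $x_0\in\mathbb R^n$ there is a $\operatorname{co}F$-trajectory $y$ such that $y(0)=x_0$ and*
$$|\dot y(t)-u(t)|\le L\,|y(t)-x^*(t)|\quad\text{a.e. in }[0,T]. \tag{2.1}$$

*Proof.* Let $p(t,x)$ be the point of $\operatorname{co}F(t,x)$ nearest to $u(t)$. The map $p$ is bounded by $M$ and measurable in $t$ [2, Sect. 8.2]. It is also continuous in $x$. Indeed, if $x_j\to x$, then by (A3) every cluster point of $p(t,x_j)$ is a point of $\operatorname{co}F(t,x)$ nearest to $u(t)$, and this point is unique. Carathéodory's existence theorem therefore gives a solution of $\dot y=p(t,y)$, $y(0)=x_0$, on $[0,T]$. Since $|\dot y-u|=\operatorname{dist}(u,\operatorname{co}F(t,y))$, (2.1) follows from (A3). $\square$

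## 3. The neighboring feasible trajectories theorem

The two remaining hypotheses of [9] concern the constraint.

- **(SC)** The set $\Omega$ in (1.1) is compact, each $\phi_i$ belongs to $\mathcal C^{1,1}_{loc}(\mathbb R^n;\mathbb R)$, and at every point the gradients of those $\phi_i$ which vanish there are linearly independent.
- **(A5)** For some $\bar\rho>0$ and all $(t,x)\in[0,T]\times\Omega$,
$$\inf_{v\in F(t,x)}\ \sup_{p\in N_\Omega(x)\cap S^{n-1}}\langle p,v\rangle\le-\bar\rho,$$
with the convention $\sup\emptyset=-\infty$.

For $z\in\Omega$ we set
$$m(z)\doteq\min\big(\{1\}\cup\{\phi_i(z)\mid\phi_i(z)>0\}\big)\in\,]0,1].$$

**Theorem 3.1.** *Under (SC) and (A1)–(A5) there is a constant $C>1$, depending only on $F$, $T$ and the functions $\phi_i$, with the following properties. Let $x^*$ be a feasible $F$-trajectory and put $m\doteq m(x^*(0))$.*

**(a)** *If $x_0\in\operatorname{Int}\Omega$ and $\varepsilon>0$ satisfy $|x_0-x^*(0)|\le\varepsilon\le m/C$, then some $F$-trajectory $x:[0,T]\to\operatorname{Int}\Omega$ satisfies $x(0)=x_0$ and*
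$$\|x-x^*\|_{\mathbf L^\infty([0,T])}\le \frac Cm\,\varepsilon. \tag{3.1}$$

**(b)** *Let $\beta\in\,]0,1[$ and $\varepsilon_0\doteq(m/C)^{1/(1-\beta)}$. For every $x_0\in\operatorname{Int}\Omega\cap B(x^*(0),\varepsilon_0)$, some $F$-trajectory $x:[0,T]\to\operatorname{Int}\Omega$ satisfies $x(0)=x_0$ and*
$$\|x-x^*\|_{\mathbf L^\infty([0,T])}\le\varepsilon^\beta. \tag{3.2}$$
*Here $\varepsilon=|x_0-x^*(0)|$ if $x_0\ne x^*(0)$, while $\varepsilon\in\,]0,\varepsilon_0[$ may be prescribed arbitrarily if $x_0=x^*(0)$.*

*Remark 3.1.* Part (b) is [9, Thm. 3.1], with $K=1$. The radius $\varepsilon_0$ depends on $x^*$ only through $x^*(0)$, whereas in [9, Remark 3.1] it also depends on the rest of the trajectory. The constant $C/m$ in (3.1) is not uniform in $x^*(0)$: it blows up as this point approaches a face of $\Omega$ on which it does not lie.

We begin by rewriting (A5) as an inequality that does not distinguish between active and inactive indices.

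**Lemma 3.2.** *There is $c>0$ such that, for every $(t,x)\in[0,T]\times\Omega$, some $w\in F(t,x)$ satisfies*
$$\langle\nabla\phi_i(x),w\rangle+c\,\phi_i(x)\ge\frac1c\qquad\text{for all }i=1,\dots,N. \tag{3.3}$$

*Proof.* Otherwise, for each integer $j\ge1$ the claim with $c=j$ fails at some point $(t_j,x_j)$. Along a subsequence, $x_j\to z\in\Omega$.

If $i$ is active at $z$, then $\langle\nabla\phi_i(z),v\rangle\ge0$ for all $v\in T_\Omega(z)$, so $-\nabla\phi_i(z)\in N_\Omega(z)$. This vector is nonzero by (SC). Hence (A5) provides $v_j\in F(t_j,z)$ with
$$\langle\nabla\phi_i(z),v_j\rangle\ge\tfrac{\bar\rho}{2}|\nabla\phi_i(z)|>0\qquad\text{for all }i\text{ active at }z.$$
By (A3), choose $w_j\in F(t_j,x_j)$ with $|w_j-v_j|\to0$, and consider
$$a_{ij}\doteq\langle\nabla\phi_i(x_j),w_j\rangle+j\,\phi_i(x_j).$$
If $i$ is active at $z$, then $\liminf_j a_{ij}>0$, because $|w_j|\le M$ and $\phi_i(x_j)\ge0$. If $i$ is not active at $z$, then $a_{ij}\to+\infty$. Thus for large $j$ we have $a_{ij}\ge1/j$ for all $i$, contrary to the choice of $(t_j,x_j)$. $\square$

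Fix a closed ball $D$ containing $\Omega+MT\overline B$. Every $\operatorname{co}F$-trajectory starting in $\Omega$ remains in $D$. Choose $\Lambda>0$ such that all the gradients $\nabla\phi_i$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $D$, and set
$$\eta\doteq\frac1{c\Lambda(M+L)},\qquad k\doteq\max\Big\{c,\ L+\frac{2M}\eta\Big\}. \tag{3.4}$$
The next lemma contains the whole construction.

**Lemma 3.3.** *Let $x^*$ be a feasible $F$-trajectory, and let $\lambda(t)\doteq\sigma e^{kt}$ with $0<\sigma\le e^{-kT}$. If $x_0\in\Omega$ and $|x_0-x^*(0)|\le\eta\sigma$, then there is a $\operatorname{co}F$-trajectory $y$ with $y(0)=x_0$ such that*

*(i) $|y(t)-x^*(t)|\le\eta\lambda(t)$ for all $t\in[0,T]$;*

*(ii) each function $\psi_i(t)\doteq\phi_i(y(t))-(1-\lambda(t))\,\phi_i(x^*(t))$ is nondecreasing on $[0,T]$.*

*Proof.* **1.** Lemma 3.2 and Proposition 2.1 give a measurable $w(t)\in F(t,x^*(t))$ satisfying (3.3) at $x=x^*(t)$. Since $0<\lambda\le1$,
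$$u\doteq(1-\lambda)\dot x^*+\lambda w\in\operatorname{co}F(t,x^*)\quad\text{a.e.}$$
Let $y$ be the trajectory given by Lemma 2.3, and put $r\doteq|y-x^*|$. The functions $r$ and $\psi_i$ are Lipschitz, and the computations below hold for almost every $t$.

**2.** By (2.1) and (3.4),
$$\dot r\le|\dot y-u|+|u-\dot x^*|\le Lr+2M\lambda\le Lr+\eta(k-L)\lambda .$$
As $\dot\lambda=k\lambda$, this says that $e^{-Lt}(r-\eta\lambda)$ is nonincreasing. Its value at $t=0$ is nonpositive, which proves (i).

**3.** Using $(1-\lambda)\dot x^*=u-\lambda w$, we find
$$
\begin{aligned}
\dot\psi_i&=\langle\nabla\phi_i(y),\dot y\rangle-\langle\nabla\phi_i(x^*),u-\lambda w\rangle+k\lambda\,\phi_i(x^*)\\
&=\langle\nabla\phi_i(y)-\nabla\phi_i(x^*),\dot y\rangle+\langle\nabla\phi_i(x^*),\dot y-u\rangle+\lambda\big[\langle\nabla\phi_i(x^*),w\rangle+k\,\phi_i(x^*)\big].
\end{aligned}
$$
The first term is at least $-\Lambda Mr$, and by (2.1) the second is at least $-\Lambda Lr$. The bracket is at least $1/c$, by (3.3) and because $k\ge c$ and $\phi_i(x^*)\ge0$. Therefore (i) and (3.4) give
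$$\dot\psi_i\ge\frac\lambda c-\Lambda(M+L)\,\eta\lambda=0,$$
which proves (ii). $\square$

*Proof of Theorem 3.1.* **1.** Define
$$A\doteq\Lambda+\frac1\eta,\qquad C\doteq(1+\eta)Ae^{kT}>1 .$$
Let $x_0$ and $\varepsilon$ be as in (a), and take $\sigma\doteq A\varepsilon/m$. Then $\sigma\le A/C\le e^{-kT}$ and $\eta\sigma\ge\varepsilon\ge|x_0-x^*(0)|$. So Lemma 3.3 applies and provides a $\operatorname{co}F$-trajectory $y$.

**2.** We show that $y$ stays in the interior. Since active gradients do not vanish, $\operatorname{Int}\Omega$ is exactly the set where all the $\phi_i$ are positive. If $i$ is active at $x^*(0)$, then $\psi_i(0)=\phi_i(x_0)>0$. If not, then $\phi_i(x^*(0))\ge m$, and
$$\psi_i(0)=\phi_i(x_0)-\phi_i(x^*(0))+\sigma\phi_i(x^*(0))\ge-\Lambda\varepsilon+A\varepsilon>0 .$$
By Lemma 3.3(ii), it follows that
$$\phi_i(y(t))\ge\psi_i(t)\ge\psi_i(0)>0\qquad\text{for all }i\text{ and all }t\in[0,T].$$
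Thus $y([0,T])$ is a compact subset of $\operatorname{Int}\Omega$.

**3.** Choose $\delta\in\,]0,\lambda(T)]$ so small that $y([0,T])+\delta\overline B\subset\operatorname{Int}\Omega$. The $F$-trajectory $x$ given by Theorem 2.2 starts at $x_0$ and stays in $\operatorname{Int}\Omega$. By Lemma 3.3(i),
$$\|x-x^*\|_{\mathbf L^\infty([0,T])}\le\delta+\eta\lambda(T)\le(1+\eta)\,\sigma e^{kT}=\frac Cm\,\varepsilon .$$
This proves (a).

**4.** In both cases of (b) we have $|x_0-x^*(0)|\le\varepsilon$ and $0<\varepsilon<\varepsilon_0\le m/C$. Hence (a) applies, and
$$\frac Cm\,\varepsilon=\Big(\frac{\varepsilon}{\varepsilon_0}\Big)^{1-\beta}\varepsilon^\beta\le\varepsilon^\beta .$$
This proves (b). $\square$

*Remark 3.2.* The linear independence in (SC) was used only to ensure that $\nabla\phi_i(z)\ne0$ whenever $z\in\Omega$ and $\phi_i(z)=0$. Theorem 3.1 therefore remains true with this weaker condition in its place, the other hypotheses being unchanged.
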